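# How many ReLU neurons do parametric elliptic PDEs with lognormal or affine inputs need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u$ solve a parametric diffusion equation with lognormal or affine inputs, under the usual weighted boundedness condition with weights $(\rho_j^{-1})\in\ell_q$. Dũng, Nguyen and Pham approximate $u$ in mean square by deep ReLU networks with convergence exponent $1/q$. We determine how far this exponent can be raised when the cost is the number $N$ of neurons. For every bounded linear map $G$ from the energy space into a Hilbert space of dimension $k\le\infty$, we approximate $Gu$ with error $O\big(N^{-1/q+\varepsilon}\min(1,k/N)^{1/q+1/2}\big)$. The networks have skip connections, depend on $Gu$, and are unrestricted in depth and weights. One explicit equation, with a suitable $G$, shows that the bound is sharp up to $N^\varepsilon$, for every activation function. In particular, the optimal exponent for linear functionals is $2/q+1/2$, while for the whole solution in the energy norm it remains $1/q$.

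## 1 Introduction

This paper determines the best exponent with which neural networks of $N$ neurons can approximate linear observations of solutions to parametric elliptic PDEs. The answer depends on the dimension of the space in which the observations lie.

Dimension-independent rates for such networks are usually obtained by emulating a truncated polynomial chaos expansion term by term. See [16] for affine inputs and [7, 11, 17] for Gaussian inputs. Reduced basis solvers can be emulated as well [8]. These works estimate the size of the network, that is, its number of nonzero weights. For smooth functions of finitely many variables, sharp rates in terms of width and depth are also known [10, 12]. With infinitely many variables, size and number of neurons can behave very differently, because one neuron may read arbitrarily many inputs.

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, $V=H_0^1(D)$ with norm $\|\nabla\cdot\|_{L_2(D)}$, and $f\in V'$. For $\psi_j\in L_\infty(D)$ put $b(y)=\sum_j y_j\psi_j$, and let $u(y)\in V$ be the weak solution of
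$$-\operatorname{div}(a(y)\nabla u(y))=f.\tag{1.1}$$
Let $0<q<\infty$, and let $\rho_j>0$ satisfy $(\rho_j^{-1})\in\ell_q(\mathbb N)$. We consider two cases.

**(A)** *Affine inputs.* Here $a(y)=\bar a+b(y)$, where $\bar a\in L_\infty(D)$ and $\operatorname{ess\,inf}\bar a>0$. The measure $\mu$ is a product Jacobi probability measure on $\mathbb I^\infty=[-1,1]^\infty$. We assume $\rho_j>1$ and $\big\|\bar a^{-1}\sum_j\rho_j|\psi_j|\big\|_{L_\infty(D)}<1$.

**(L)** *Lognormal inputs.* Here $a(y)=\exp b(y)$, and $\mu=\gamma$ is the standard Gaussian product measure on $\mathbb R^\infty$. We assume $\big\|\sum_j\rho_j|\psi_j|\big\|_{L_\infty(D)}<\infty$.

These conditions follow from the hypotheses of Dũng, Nguyen and Pham [7, Theorems 3.9 and 4.6]. Their networks have size at most $N$, hence at most $N$ neurons, and error $O((N/\log N)^{-1/q})$ in $L_2(\mu;V)$. We know of no published network bound with a larger exponent under (A) or (L) alone, even for a single functional of $u$.

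Our results are as follows. Let $X$ be a real separable Hilbert space of dimension $k$, $1\le k\le\infty$. Write $E_N(v)$ for the error of best approximation of $v\in L_2(\mu;X)$ by ReLU networks with $N$ neurons, in the architecture of [7]. Put
$$\Delta_q(N,k):=N^{-1/q}\min(1,k/N)^{1/q+1/2}.$$
Under (A) or (L), every bounded linear $G:V\to X$ satisfies, for each $\varepsilon>0$,
$$E_N(Gu)\le C\|G\|\,N^\varepsilon\Delta_q(N,k),\tag{1.2}$$
with $C$ independent of $N$, $X$ and $G$. Conversely, in each of the two cases there is an equation on an interval for which
$$\sup_{\|G\|\le1}E_N(Gu)\ge c\,(\log N)^{-4-4/q}\Delta_q(N,k)\tag{1.3}$$
for all $N\ge2$ and all $k$. For $k=1$, the point value $Gu=u(0)$ gives (1.3) for every $N$. The lower bound holds for all activation functions, and even for arbitrary measurable functions of $N$ linear forms in $y$.

Thus the exponent $1/q$ of [7] cannot be improved when $k\ge N$. For fixed finite $k$ it improves to $2/q+1/2$ and no further. The weighted $\ell_2$-summability used in [7] cannot by itself give more than $2/q$ (Remark 5.3). The additional $1/2$ comes from the equation, which expresses $u$ through products of operators depending linearly on $y$.

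Several of our tools have precedents.

- Saving nonlinear operations by splitting monomials goes back to Paterson and Stockmeyer [14].
- Section 2 combines bit extraction [5], long multiplication [15] and Kronecker substitution. Many numbers are also packed into one neuron in [18].
- The grading in Section 3.1 is a discrete form of Bohr's correspondence between power series and Dirichlet series.
- Lemma 3.3 combines tensor-train truncation [13] with the argument behind Littlewood's mixed-norm inequality. See [4] for influences of variables in related operator products.
- Local Taylor expansions on boxes appear in [6].
- The lower bound uses Stein's identity for mean Hessians, as in [9]. Multilevel examples on an interval were used for rank bounds in [1].

The main new step is Lemma 3.5. Compressing an operator product controls its Taylor coefficients in $\ell_2$, but not its error in $L_2(\mu)$, since monomials are not orthogonal. We show that the uncontrolled part is again an operator product, of much smaller degree, so the compression can be repeated.

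Unlike those of [7], our networks depend on the function being approximated. They are dense and deep, they use skip connections, and their weights can be exponentially large. We make no claim about their size or numerical stability.

Section 2 develops the required network arithmetic. Section 3 proves a general theorem in Bochner spaces over $\mathbb I^\infty$. Section 4 deduces (1.2), and Section 5 proves (1.3).

**Notation.** $\mathbb F$ is the set of finitely supported multi-indices, $e^j$ are its unit vectors, $\nu_s$ is the support of $s$, and $p_s:=\prod_j(1+s_j)$. For a polynomial $F(z)=\sum_sF_sz^s$, let $\|F\|_\infty$ be the supremum of $\|F(z)\|$ over complex $z$ with all $|z_j|\le1$. If $F$ is vector-valued, $\|F\|_2^2:=\sum_s\|F_s\|^2$. For quantities depending on an integer $n\ge2$, we write $x\lessapprox x'$ if $x\le C_\varepsilon n^\varepsilon x'$ for every $\varepsilon>0$.

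## 2 Deep ReLU neural networks

As in [7], a neuron may receive the inputs and all earlier neurons. Let $\sigma(t)=\max(t,0)$. All affine maps in this section involve only finitely many $y_j$.

**Definition 2.1.** A ReLU network with $N$ neurons computes
$$x_i=\sigma\big(L_i(y,x_1,\dots,x_{i-1})\big),\quad i=1,\dots,N,\qquad \Phi(y)=L(y,x_1,\dots,x_N),$$
where the $L_i$ are real affine functions and $L$ is an affine map into $X$. We put $E_N(v):=\inf_\Phi\|v-\Phi\|_{L_2(\mu;X)}$.

We describe our constructions by *programs*. A quantity is *available* if it is an affine function of the inputs and of the results of earlier steps. A step is one of the following:

- a *test* $\mathbf 1[L\ge0]$, with $L$ available;
- a *switch* $\chi L$, with $L$ available and $\chi$ the result of an earlier test.

The output is an $X$-valued affine function of the inputs and the results. The *length* is the number of steps.

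**Lemma 2.2.** *Suppose each $y_j$ has a finite second moment. If $P$ is a program of length $m$, then $E_{2m}(P)=0$.*

*Proof.* For $\Theta>0$, replace tests and switches, respectively, by
$$\sigma(\Theta L+1)-\sigma(\Theta L),\qquad \sigma(L-\Theta(1-\chi))-\sigma(-L-\Theta(1-\chi)).$$
For fixed $y$, induction over the steps shows that all results are exact once $\Theta$ is large. The first expression always lies in $[0,1]$, so the second has modulus at most $|L|$. Hence the output grows at most linearly in $y$, uniformly in $\Theta$. Dominated convergence finishes the proof. ∎

**Lemma 2.3.** *Let $R\ge2$.*

(i) *In $O(\log R)$ steps, an available $x\in[-R,R]$ can be rounded to within $1/R$, and the rounded value can be multiplied exactly by any available quantity.*

(ii) *A bilinear map $\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ with coefficients bounded by $R$ can be computed on $[-R,R]^{2m}$ to within $1/R$ in $O(m\log(mR))$ steps.*

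*Proof.* If $0\le x<2^B$, the binary digits of $\lfloor x\rfloor$ are given by the $B$ tests
$$\chi_i=\mathbf 1\Big[x-\sum_{j>i}2^j\chi_j-2^i\ge0\Big],\qquad i=B-1,\dots,0.$$
Then $\lfloor x\rfloor L=\sum_i2^i\chi_iL$ takes $B$ switches. Shifting and scaling gives (i).

For (ii), round the inputs and coefficients to $O(\log(mR))$ binary places and rescale. It remains to compute exactly
$$Z_l=\sum_{i,j}T_{ijl}x_ix'_j,\qquad l=0,\dots,m-1,$$
where all these numbers are integers of modulus less than $2^B$, and $B=O(\log(mR))$. Consider
$$Z:=\sum_l2^{(B+1)l}(Z_l+2^B)=\text{const}+\sum_jx'_j\sum_i\Big(\sum_l2^{(B+1)l}T_{ijl}\Big)x_i.$$
The factor multiplying $x'_j$ is available, so $Z$ is computed in $O(mB)$ steps. It is an integer in $[0,2^{m(B+1)})$. Its digits take $m(B+1)$ tests, and each $Z_l$ is an affine function of one block of digits. ∎

## 3 Approximation in Bochner spaces with a product measure on the cube

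In this section $\mu=\bigotimes_j\mu_j$ is any product of probability measures on $[-1,1]$. We assume $\rho_j>1$ and $(\rho_j^{-1})\in\ell_q$. Constants may depend on $\rho$ and $q$, but never on $\mu$, $X$ or $v$.

A *pencil* is an expression $B(z)=\sum_jz_jB_j$, with bounded operators $B_j$ on a complex Hilbert space $H$, such that $\|B(z)\|\le1$ for every finitely supported complex $z$ with $|z_j|\le\rho_j$. Since $\rho_j\to\infty$, the series converges in norm, uniformly on $\mathbb I^\infty$.

**Assumption R.** The function $v:\mathbb I^\infty\to X$ has the form
$$v(y)=\sum_{i}c_i\,G_0B_{i,1}(y)\cdots B_{i,K_i}(y)h,\qquad \sum_i|c_i|\le M.$$
Here $K_i\ge0$, the $B_{i,l}$ are pencils, $h\in H$ has norm at most $1$, and $G_0$ is a contraction from $H$ into the complexification of $X$.

### 3.1 Approximation by truncations of the Taylor expansion

Put
$$\beta:=\min_j\rho_j>1,\qquad\lambda:=\beta^q,\qquad\ell_j:=\lfloor\log_\beta\rho_j\rfloor\ge1,$$
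$$\deg s:=\sum_j\ell_js_j,\qquad\omega_s:=\lambda^{\deg s}.$$
Degrees in $z$ or $y$ always refer to this grading, while "affine" keeps its usual meaning. Let $\zeta\circ z:=(\zeta^{\ell_j}z_j)_j$. The homogeneous part $\pi_tF$ of degree $t$ is the coefficient of $\zeta^t$ in $F(\zeta\circ z)$.

**Lemma 3.1.**

(i) *For $\xi\ge1$, at most $C\xi$ indices satisfy $\omega_s\le\xi$.*

(ii) *For every $\varepsilon>0$, we have $2^{|\nu_s|}\le p_s\le C_\varepsilon\omega_s^\varepsilon$.*

(iii) *Every product $\Omega$ of pencils satisfies $\|\pi_t\Omega\|_\infty\le\beta^{-t}$. Hence, under Assumption R,*
$$v=\sum_{t\ge0}\pi_tv\quad\text{on }\mathbb I^\infty,\qquad\|\pi_tv\|_\infty\le M\lambda^{-t/q}.\tag{3.1}$$

*Proof.* Since $\lambda^{-\ell_j}\le\lambda\rho_j^{-q}$, the sum $\sum_s\omega_s^{-1}=\prod_j(1-\lambda^{-\ell_j})^{-1}$ is finite. This gives (i).

The number $\sup_{m\in\mathbb N_0}(1+m)\lambda^{-\varepsilon\ell_jm}$ is finite for every $j$, and equals $1$ for all but finitely many $j$. This gives (ii).

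Only finitely many variables occur in $\pi_t\Omega$. As $\beta^{\ell_j}\le\rho_j$, Cauchy's estimate on $|\zeta|=\beta$ gives the bound in (iii). The expansion holds for finitely supported $y$, and extends to $\mathbb I^\infty$ by uniform convergence. ∎

In particular, the Taylor coefficients $v_s$ of $v$ satisfy $\|v_s\|\le M$.

### 3.2 Approximation by products of small matrices

In this subsection $n\ge2$ and $k\le n$. Put
$$t_0:=\lceil\log_\lambda n\rceil,\qquad A:=\lceil2+q/2\rceil,\qquad T:=At_0,\qquad r:=2A+1.$$
We use only the finitely many variables with $\ell_j\le T$. By Lemma 3.1,
$$T\lessapprox1,\qquad\max_{\deg s\le T}2^{|\nu_s|}\le\max_{\deg s\le T}p_s\lessapprox1.\tag{3.2}$$

A *chain* is a $\mathbb C^k$-valued polynomial $F=F_1\cdots F_r$ with the following properties.

- Each $F_i(z)$ is an operator $H_i\to H_{i-1}$ between Hilbert spaces, where $H_0=\mathbb C^k$ and $H_r=\mathbb C$, and $\|F_i\|_\infty\le1$.
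- For odd $i$, $F_i$ is a polynomial of degree at most $t_0$.
- For even $i$, $F_i$ is affine.

A chain is *small* if all $\dim H_i\le n$ and each even factor involves at most $n$ variables.

The set of chains is bounded and absolutely convex. Indeed, for $0\le\theta\le1$, the polynomial $\theta F+(1-\theta)F'$ is the product of the row $(\sqrt\theta F_1,\sqrt{1-\theta}F_1')$, the direct sums $F_i\oplus F_i'$ for $1<i<r$, and the column with entries $\sqrt\theta F_r$ and $\sqrt{1-\theta}F_r'$. Therefore
$$\|F\|_*:=\inf\{c>0:\ F/c\text{ is a chain}\}$$
is a norm on the finite-dimensional space spanned by the chains.

Multiplying variables by unimodular constants, or fixing some variables at points of $[-1,1]$, maps chains to chains. Averages of these operations do not increase $\|\cdot\|_*$. In particular, $\|\pi_tF\|_*\le\|F\|_*$.

**Lemma 3.2.** *Under Assumption R, $\|\pi_tv\|_*\lessapprox M\lambda^{-t/q}$ for $t\le T$.*

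*Proof.* It suffices to treat one product $G_0B_1(z)\cdots B_K(z)h$ of pencils. Its part of degree $t$ is the sum of
$$G_0(\pi_{t_1}B_1)\cdots(\pi_{t_K}B_K)h$$
over $t_1+\dots+t_K=t$ with $t_i\ge1$. It vanishes unless $K\le t$.

Mark position $i$ if the interval $(t_1+\dots+t_{i-1},\,t_1+\dots+t_i]$ contains a multiple of $t_0$. There are at most $A$ marks. Group the terms by their marked positions and the endpoints of the corresponding intervals. There are at most $C(T+1)^{3A}\lessapprox1$ groups.

Within a group, the degrees in each run of unmarked positions range over all choices with a prescribed sum, which is less than $t_0$. So the group sums to a product in which the marked linear factors $\pi_{t_i}B_i$ alternate with homogeneous parts of the intervening products. By Lemma 3.1(iii), the norms of these factors multiply to at most $\beta^{-t}$. Absorb $G_0$ and $h$ into the end factors and pad with identities. The result is $\beta^{-t}$ times a chain. ∎

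**Lemma 3.3.** *For every chain $F$ there is a small chain $\widetilde F$ such that*
$$\|\pi_t(F-\widetilde F)\|_2\lessapprox\sqrt{k/n},\qquad t\le T.$$

*Proof.* Give each factor its own variables, and consider $F_1(z^1)\cdots F_r(z^r)$ with all coordinates independent and uniform on the unit circle. We modify this product at most $2r$ times. Each modification preserves the conditions defining a chain.

**Step 1.** We reduce the dimensions. For $i=1,\dots,r-1$ in turn, write the current product as $UY$, where $U$ consists of the first $i$ factors. The positive operator $C_U=\mathbb E\,U^*U$ has trace at most $k$. Let $\Pi$ project onto $n$ leading eigenvectors of $C_U$, with $\Pi=I$ if $\dim H_i\le n$. The remaining eigenvalues are at most $k/n$, so independence gives
$$\mathbb E\|U(I-\Pi)Y\|^2\le(k/n)\,\mathbb E\|Y\|^2\le k/n.$$
Insert $\Pi$ and replace $H_i$ by its range.

**Step 2.** We reduce the number of variables. For each even $i$ in turn, write the current product as $U(A_0+\sum_jz_j^iA_j)Y$. Put
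$$C_U=\mathbb E\,U^*U,\qquad C_Y=\mathbb E\,YY^*,\qquad Q_j=C_U^{1/2}A_jC_Y^{1/2}.$$
Then $\mathbb E\|UA_jY\|^2=\|Q_j\|_{\rm HS}^2$.

Let $\xi,\xi'$ be independent vectors of random signs. Two applications of Khintchine's fourth-moment inequality give $\mathbb E|\langle Q_j\xi,\xi'\rangle|^4\le9\|Q_j\|_{\rm HS}^4$. Hölder's inequality then gives $\|Q_j\|_{\rm HS}\le3\,\mathbb E|\langle Q_j\xi,\xi'\rangle|$. Since $\|F_i\|_\infty\le1$, a choice of phases shows that $\sum_j|\langle A_jx,x'\rangle|\le\|x\|\|x'\|$ for all $x,x'$. Hence
$$\sum_j\|Q_j\|_{\rm HS}\le3\,\mathbb E\|C_Y^{1/2}\xi\|\,\|C_U^{1/2}\xi'\|\le3\sqrt{\operatorname{tr}C_Y\operatorname{tr}C_U}\le3\sqrt k.$$
In this factor keep the $n$ variables with the largest $\|Q_j\|_{\rm HS}$, and set the others to zero. By orthogonality, the mean squared change is the sum of the omitted $\|Q_j\|_{\rm HS}^2$, which is at most $9k/n$.

**Step 3.** The factors now define a small chain $\widetilde F$. By Parseval's identity, the difference of the two products in independent variables has coefficient norm at most $C\sqrt{k/n}$. Set $z^1=\dots=z^r=z$. The coefficient of $z^s$ is a sum of at most $p_s^r$ of those coefficients. The Cauchy–Schwarz inequality and (3.2) finish the proof. ∎

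The norm $\|\cdot\|_2$ does not control the norm of $L_2(\mu)$ uniformly in the number of variables, as $m^{-1}\sum_{j\le m}y_j^2$ shows. We therefore center the monomials. With $m_{j,l}:=\int y^l\,d\mu_j(y)$, define linear maps by
$$S_{\alpha,\alpha'}z^s:=\prod_{j\in\nu_s}(\alpha z_j^{s_j}+\alpha'm_{j,s_j}),\qquad S:=S_{1,-1}.$$
They do not increase the degree, and $S^{-1}=S_{1,1}$.

**Lemma 3.4.** *Let $F$ have degree at most $T$ and lie in the span of the chains. Then:*

(i) $\|S^{\pm1}F\|_*\lessapprox\|F\|_*$;

(ii) $\|SF\|_{L_2(\mu)}\lessapprox\|F\|_2$;

(iii) *if $F$ is homogeneous of degree $t$, then $\|\pi_{t-i}S^{-1}F\|_2\le C\lambda^i\|F\|_2$ for $0\le i\le t$.*

*Proof.* (i) Let $\alpha,\alpha'\in[0,1/2]$. Independently for each $j$, keep $z_j$ with probability $\alpha$, replace it by a sample from $\mu_j$ with probability $\alpha'$, and replace it by zero otherwise. The expectation of the resulting polynomial is $S_{\alpha,\alpha'}F$. Thus $\|S_{\alpha,\alpha'}F\|_*\le\|F\|_*$.

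As a function of $(\alpha,\alpha')$, this is a polynomial of ordinary degree at most $K:=\max_{\deg s\le T}|\nu_s|$. Lagrange extrapolation from the nodes $l/(2K)$, $0\le l\le K$, to a point of $[-1,1]$ has norm at most $(6K)^K/K!\le(6e)^K$. Hence $\|S_{1,\pm1}F\|_*\le(6e)^{2K}\|F\|_*$, and (3.2) applies.

(ii) Each $Sy^s$ has norm at most $1$ in $L_2(\mu)$, and those with different supports are orthogonal. For a fixed support $J$ we have $\sum_{\nu_s=J}p_s^{-2}\le1$. So, by (3.2), there are $\lessapprox1$ indices with support $J$ and degree at most $T$. Apply the Cauchy–Schwarz inequality within each support.

(iii) We have
$$\pi_{t-i}S^{-1}F=\sum_{\deg s'=i}\ \prod_{j\in\nu_{s'}}m_{j,s'_j}\sum_{s:\,\nu_s\cap\nu_{s'}=\emptyset}F_{s+s'}z^s.$$
There are at most $C\lambda^i$ indices $s'$, and each contributes at most $\|F\|_2$. ∎

**Lemma 3.5.** *Fix $0<\eta<1$. Let $F$ have degree at most $T$ and $\|F\|_*\le1$. There is a polynomial $\widehat F$ with*
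$$\|F-\widehat F\|_{L_2(\mu)}\lessapprox n^\eta\sqrt{k/n}$$
*which is a linear combination of $\lessapprox1$ small chains, with coefficients of modulus $\lessapprox1$. The constants may depend on $\eta$.*

*Proof.* Put $\delta=\lceil\eta t_0\rceil$, so that $\lambda^\delta\le Cn^\eta$. Suppose $F$ has degree at most $T'\le T$.

For each $t\le T'$, the polynomial $\frac12\pi_tF$ is a chain. Let $\widetilde F_t$ be the small chain given by Lemma 3.3, and put $R_t:=\pi_tF-2\pi_t\widetilde F_t$. This polynomial is homogeneous of degree $t$, and
$$\|R_t\|_*\le3,\qquad\|R_t\|_2\lessapprox\sqrt{k/n}.$$
Split it as
$$R_t=S\sum_{t'>t-\delta}\pi_{t'}S^{-1}R_t\;+\;S\sum_{t'\le t-\delta}\pi_{t'}S^{-1}R_t.$$
By Lemma 3.4(ii) and (iii), the first term has norm $\lessapprox n^\eta\sqrt{k/n}$ in $L_2(\mu)$. The second has degree at most $t-\delta$, and by Lemma 3.4(i) its norm $\|\cdot\|_*$ is $\lessapprox1$. Summing over $t$ gives
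$$F=2\sum_{t\le T'}\pi_t\widetilde F_t+F'+F'',$$
$$\deg F'\le T'-\delta,\qquad\|F'\|_*\lessapprox1,\qquad\|F''\|_{L_2(\mu)}\lessapprox n^\eta\sqrt{k/n}.$$

Normalize $F'$ and repeat. The remainder vanishes after at most $A/\eta+1$ rounds. This number does not depend on $n$, so all accumulated factors are $\lessapprox1$.

Finally, a chain has degree at most $rT$. Hence $\pi_t\widetilde F_t$ is the average of the small chains $\zeta^{-t}\widetilde F_t(\zeta\circ z)$ over the roots of $\zeta^{rT+1}=1$. ∎

### 3.3 Approximation by deep ReLU neural networks

**Theorem 3.6.** *Let $v$ satisfy Assumption R, let $k=\dim X\le\infty$, and let $\varepsilon>0$. For every integer $n\ge2$ there is a program $P$ with the following properties.*

(i) *Its length is at most $Cn^{1+\varepsilon}$.*

(ii) *Its values lie in a subspace of dimension at most $Cn$, and $\|P(y)\|\le CM\sqrt n$ for all $y\in\mathbb R^\infty$.*

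(iii) $\|v-P\|_{L_2(\mu;X)}\le CMn^\varepsilon\Delta_q(n,k)$.

*Moreover, $E_N(v)\le CMN^\varepsilon\Delta_q(N,k)$ for all $N\ge1$. The constants depend only on $\rho$, $q$ and $\varepsilon$.*

*Proof.* Assume $M=1$. Let $\mathbf m(y)=(y^s)_{\omega_s\le n}$. This vector has at most $Cn$ entries, each a product of $O(\log n)$ inputs.

Every quantity to which we apply Lemma 2.3 is bounded on $\mathbb I^\infty$ by a fixed power of $n$, and so is the amplification of rounding errors. Taking $R$ to be a sufficiently high power of $n$ makes their total effect at most $n^{-2/q-1/2}\le\Delta_q(n,k)$. In particular, $\mathbf m$ costs $O(n\log^2n)$ steps.

If $k>n$, compute $\sum_{\omega_s\le n}v_sy^s$, which is linear in $\mathbf m$. By (3.1) the error is at most $Cn^{-1/q}$, and we proceed to Step 3. In Steps 1 and 2, let $k\le n$.

**Step 1.** We compute the terms with $\omega_s\le n^2/k$.

If some $j\in\nu_s$ has $\omega_{e^j}>n$, then $s=s'+e^j$ with $\omega_{s'}\le n/k$. Otherwise choose a maximal $s'\le s$ with $\omega_{s'}\le n/k$. Then either $s=s'$, or $s=s'+e^j+s''$ with $\omega_{s'+e^j}>n/k$. In the latter case $\omega_{s''}<n$, so both $y_j$ and $y^{s''}$ are entries of $\mathbf m$.

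Fixing one splitting for each $s$, we obtain
$$\sum_{\omega_s\le n^2/k}v_sy^s=\sum_{\omega_{s'}\le n/k}y^{s'}\big(L_{s'}(y)+\mathcal B_{s'}(\mathbf m,\mathbf m)\big).$$
Here $L_{s'}$ is affine and $\mathcal B_{s'}$ is bilinear, both with values in $\mathbb R^k$ and coefficients bounded by $1$. There are at most $Cn/k$ indices $s'$. So the $\mathcal B_{s'}$ together form one bilinear map with at most $Cn$ outputs, which costs $O(n\log n)$ steps by Lemma 2.3(ii). The $L_{s'}$ are available, and at most $Cn$ scalar multiplications remain.

**Step 2.** We approximate the other terms. By (3.1), those of degree greater than $T$ contribute at most $Cn^{-A/q}\le Cn^{-2/q-1/2}$, and we omit them. Let $F$ be the sum of the $\pi_tv$ with $\lambda^t>n^2/k$ and $t\le T$. Lemma 3.2 gives
$$\|F\|_*\lessapprox(n^2/k)^{-1/q}.$$
Apply Lemma 3.5 with $\eta<\varepsilon$. It approximates $F$ by a combination of $\lessapprox1$ small chains, with error
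$$\lessapprox n^\eta(n^2/k)^{-1/q}(k/n)^{1/2}=n^\eta\Delta_q(n,k).$$

Evaluate each small chain from right to left. Each factor is a matrix with at most $n$ rows and columns. It depends linearly either on $\mathbf m$, or on $1$ and at most $n$ inputs. After separating real and imaginary parts, applying it to the current vector is a bilinear map in dimension $O(n)$ with coefficients bounded by $1$. By Lemma 2.3(ii), one chain costs $O(n\log n)$ steps. Adding the real part of the combination to the result of Step 1 gives (i) and (iii).

**Step 3.** In both cases the output lies in a subspace of dimension at most $Cn$. Choose an orthonormal basis of it, and truncate each coordinate to $[-1,1]$. This takes $O(n)$ steps and gives (ii). It does not increase the error, because $\|v(y)\|\le1$.

For the last assertion, use Lemma 2.2 with $n=\lfloor cN^{1/(1+\varepsilon)}\rfloor$ and the inequality
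$$\Delta_q(n,k)\le(N/n)^{2/q+1/2}\Delta_q(N,k),\qquad n\le N.\tag{3.3}$$
Then decrease $\varepsilon$. For bounded $N$ the zero network suffices. ∎

## 4 Application to parametric elliptic PDEs

### 4.1 Affine inputs

**Theorem 4.1.** *Assume (A), and let $\varepsilon>0$. Then (1.2) holds for every $X$, every bounded linear $G:V\to X$ and every $N\ge1$. The constant depends only on $\varepsilon$, $q$, $\rho$ and the data of (1.1). The Jacobi measure may be replaced by any product probability measure on $\mathbb I^\infty$.*

*Proof.* Choose $0<\kappa<1$ with $\sum_j\rho_j|\psi_j|\le\kappa\bar a$. Let $H$ be the complexification of $V$ with the energy inner product of $\bar a$, and define
$$\langle B_jw,w'\rangle_H=-\kappa^{-1}\int_D\psi_j\nabla w\cdot\overline{\nabla w'}\,dx.$$
Then $B$ is a pencil and $u(y)=\sum_{K\ge0}\kappa^KB(y)^Ku(0)$. Thus $Gu$ satisfies Assumption R with $M=C\|G\|$, and Theorem 3.6 applies. ∎

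### 4.2 Lognormal inputs

In this case we expand $u$ separately on each box of a partition. A subpolynomial number of boxes suffices.

**Theorem 4.2.** *Assume (L), and let $\varepsilon>0$. Then (1.2) holds for every $X$, every bounded linear $G:V\to X$ and every $N\ge1$. The constant depends only on $\varepsilon$, $q$, $\rho$ and the data of (1.1).*

*Proof.* Let $\|G\|=1$. After multiplying $\rho$ by a constant, assume $\rho_j\ge2$. Choose $R\ge1$ with $\sum_j\rho_j|\psi_j|\le R$. Fix $0<\eta<1$ and put
$$h_j:=\rho_j^\eta/(3R),\qquad\rho_j':=\rho_j^{1-\eta},\qquad q':=q/(1-\eta).$$
Then $\rho_j'>1$ and $(1/\rho_j')\in\ell_{q'}$.

**Step 1.** We construct the partition. For a finitely supported integer sequence $m$, let
$$Q_m:=\prod_j\big[(2m_j-1)h_j,(2m_j+1)h_j\big),\qquad y^m:=(2m_jh_j)_j,\qquad|m|_h^2:=\sum_jm_j^2h_j^2.$$
For every $\tau>0$ we have $\sum_je^{-\tau h_j^2}\le C\sum_j\rho_j^{-q}<\infty$. By the Borel–Cantelli lemma, the boxes cover $\mathbb R^\infty$ up to a null set. Each has positive measure, and
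$$\gamma(Q_m)\le e^{-|m|_h^2/2},\qquad\sum_me^{-\tau|m|_h^2}<\infty,\qquad\|b(y^m)\|_{L_\infty(D)}\le R|m|_h.\tag{4.1}$$
Under the substitution $y_j=y_j^m+h_jz_j$, the measure $\gamma$ conditioned on $Q_m$ becomes a product measure on $\mathbb I^\infty$.

**Step 2.** We verify Assumption R on each box. Let $H=L_2(D,a(y^m)\,dx;\mathbb C^d)$, and let $\Pi$ be the orthogonal projection onto the gradients of the complexification of $V$. Multiplication by $3\sum_jh_jz_j\psi_j$ is a pencil $B(z)$ for the radii $\rho'$, and so is $\Pi B(z)$.

The weak form of (1.1) reads $\Pi e^{B(z)/3}\nabla u(y)=\nabla u(y^m)$. Since $e^{1/3}-1<1/2$,
$$\nabla u(y)=\sum_{K\ge0}\big(-\Pi(e^{B(z)/3}-I)\big)^K\nabla u(y^m).$$
Expanding the exponentials gives products of $B$ and $\Pi B$, with coefficients whose moduli sum to at most $2$. Now apply $G\nabla^{-1}\Pi$. By (4.1), $Gu$ satisfies Assumption R on $Q_m$, for $\rho'$ and $q'$, with $M_m=Ce^{R|m|_h}$.

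**Step 3.** We assemble the local approximations. For $n\ge2$ put
$$\Gamma:=8(2/q+1),\qquad\mathcal M:=\{m:|m|_h^2\le\Gamma\log n\},\qquad J:=\{j:e^j\in\mathcal M\}.$$
Every $m\in\mathcal M$ is supported in $J$. By (4.1),
$$|J|\le|\mathcal M|\lessapprox1,\qquad\max_{m\in\mathcal M}M_m\lessapprox1,\qquad\sum_{m\notin\mathcal M}(1+M_m^2)\gamma(Q_m)\le Cn^{-\Gamma/4}.$$

For $m\in\mathcal M$, let $P_m$ be the program of Theorem 3.6 on $Q_m$, with $\eta$ in place of $\varepsilon$. Let $\chi_m$ indicate that the conditions defining $Q_m$ hold for all $j\in J$. It takes $2|J|+1$ tests. By Theorem 3.6(ii), forming $\chi_mP_m$ takes $O(n)$ switches. So $P:=\sum_{m\in\mathcal M}\chi_mP_m$ has length $\lessapprox n^{1+\eta}$.

On $Q_m$ with $m\in\mathcal M$ we have $P=P_m$. The error on the union of these boxes is therefore
$$\lessapprox n^\eta\Delta_{q'}(n,k)\le n^{\eta+2\eta/q}\Delta_q(n,k).$$
On every other box, $\|Gu(y)\|\le M_m$ and $\|P(y)\|\lessapprox\sqrt n$. These boxes together contribute $\lessapprox n^{1/2-\Gamma/8}=n^{-2/q-1/2}$. Lemma 2.2 and (3.3) give (1.2) when $\eta$ is small enough. ∎

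The whole solution also benefits when its error is measured in a weaker norm.

**Corollary 4.3.** *Assume (A) or (L), and regard $u$ as a function with values in $X=L_2(D)$. For every $\varepsilon>0$,*
$$E_N(u)\le CN^{-1/q-\min(1/d,\;1/q+1/2)+\varepsilon}.$$

*Proof.* The singular values of the embedding $V\to L_2(D)$ are $O(j^{-1/d})$. So the embedding is a sum of operators of rank $2^i$ and norm $O(2^{-i/d})$, for $2^i\le N$, and a remainder of norm $O(N^{-1/d})$. Divide the neurons equally among these $O(\log N)$ operators, and apply (1.2) to each. ∎

## 5 Lower bounds for arbitrary activation functions

Let $E_N^*(v)$ be the error of best approximation in $L_2(\mu;X)$ by functions
$$\Phi(y)=L(y)+g(Wy).\tag{5.1}$$
Here $L$ is affine, $W$ is linear with values in $\mathbb R^N$, both involve finitely many variables, and $g$ is Borel measurable. A network with $N$ neurons and any Borel activation functions has this form: the rows of $W$ are the weights from the inputs to the neurons. In particular, $E_N^*\le E_N$.

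Fix a smooth function $\phi$ which is positive on $(-\frac12,\frac12)$ and zero elsewhere, normalized so that $\vartheta:=\phi^4$ is a probability density. Then $\vartheta'/\vartheta$ and $\vartheta''/\vartheta$ have mean zero and finite variance under $\vartheta$. For a finite set $J$, let $\vartheta_J$ be the product density on $\mathbb R^J$.

**Lemma 5.1.** *Let $v=(v_1,\dots,v_k)$ be $C^2$ on $[-\frac12,\frac12]^J$, and put $\mathsf H_l:=\int\nabla^2v_l\,\vartheta_J\,dy$. For every $\Phi$ of the form (5.1) there is an orthogonal projection $\Pi$ of rank at most $N$ such that*
$$\int\|v-\Phi\|^2\vartheta_J\,dy\ge c\sum_{l=1}^k\|(I-\Pi)\mathsf H_l\|_{\rm HS}^2.$$
*The constant $c>0$ depends only on $\vartheta$.*

*Proof.* We may assume the integral is finite. For a matrix $Z$, put $\Psi_Z:=\vartheta_J^{-1}\sum_{i,j}Z_{ij}\partial_i\partial_j\vartheta_J$. The functions $\vartheta_J^{-1}\partial_i\partial_j\vartheta_J$, $i\le j$, are orthogonal in $L_2(\vartheta_J)$ and have bounded norms. Hence $\|\Psi_Z\|_{L_2(\vartheta_J)}\le C\|Z\|_{\rm HS}$.

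Let $\Pi$ project onto the row space of $W$, and take $Z=(I-\Pi)\mathsf H_l$. Then $\Psi_Z\vartheta_J=\sum_j\partial_{Ze^j}\partial_j\vartheta_J$, and each direction $Ze^j$ lies in $\ker W$. Integrating along these directions shows that $\Psi_Z$ is orthogonal to $g_l(Wy)$. It is also orthogonal to affine functions. Integration by parts gives
$$\int(v_l-\Phi_l)\Psi_Z\vartheta_J\,dy=\sum_{i,j}Z_{ij}(\mathsf H_l)_{ij}=\|Z\|_{\rm HS}^2.$$
Apply the Cauchy–Schwarz inequality and sum over $l$. ∎

We now define the example. Let $D=(-1,1)$, $f=1$ and $\bar a=1$, and fix $\varkappa\ge2$. Index the variables by the dyadic intervals $I\subset[0,1)$, ordered by level. For $|I|=2^{-i}$ put
$$\psi_I(x):=\tau_i\mathbf 1_I(|x|),\qquad\tau_i:=\frac{2^{-i/q}}{2\varkappa\,(i+1)^{2+2/q}},\qquad\rho_I:=\varkappa\,2^{i/q}(i+1)^{2/q}.\tag{5.2}$$
Then $\sum_I\rho_I^{-q}<\infty$ and $\sum_I\rho_I|\psi_I|=\pi^2/12<1$. So both (A) and (L) hold. For large $\varkappa$, the additional normalization condition in [7, Theorem 4.6] holds as well.

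**Theorem 5.2.** *Let $0<q<\infty$, and let $u$ solve (1.1) with the data (5.2), in case (A) or (L). There is $c>0$ such that, for every $N\ge2$ and every $X$ of dimension $1\le k\le\infty$, some $G:V\to X$ with $\|G\|\le1$ satisfies*
$$E_N^*(Gu)\ge c\,(\log N)^{-4-4/q}\Delta_q(N,k).$$
*For $k=1$ one can take $Gw=w(0)$ for all $N$.*

*Proof.* By passing to a subspace of $X$, we may replace $k$ by the largest power of two not exceeding $\min(k,N)$, and take $X=\mathbb R^k$. Choose $0<p<1$ such that the one-dimensional density of $\mu$ is at least $p\vartheta$. Let $m=2^i$ be the least power of two with $m\ge8N/p^2$, and write $m/k=2^{i'}$.

**Step 1.** We define $G$. Call the dyadic intervals of level $i$ *fine*, and those of level $i'$ *coarse*. For $k=1$ the two levels coincide. Each coarse interval contains $k$ fine ones. Let $U_l$ be the union of the $l$th fine subintervals of all coarse intervals, and put
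$$(Gw)_l:=-\sqrt k\int_{U_l}w'(x)\,dx.$$
The sets $U_l$ are disjoint and have measure $1/k$, so $\|G\|\le1$. For $k=1$ we get $Gw=w(0)$.

Since $a$ is even in $x$, we have $u'=-x/a$. Hence $v=Gu$ is given by
$$v_l(y)=\sqrt k\int_{U_l}x\,\varphi(b(y)(x))\,dx,$$
where $\varphi(t)=(1+t)^{-1}$ in case (A) and $\varphi(t)=e^{-t}$ in case (L).

For a fine interval $I$, let $\hat I$ be the coarse interval containing it, and let $l(I)$ satisfy $I\subset U_{l(I)}$. Then $U_{l(I)}\cap\hat I=I$. So, for every fine $I'$,
$$\partial_{I'}\partial_{\hat I}v_{l(I)}=\sqrt k\,\tau_i\tau_{i'}\int_{I\cap I'}x\,\varphi''(b(y)(x))\,dx.\tag{5.3}$$

**Step 2.** We condition so that Lemma 5.1 applies. Generate each coarse or fine variable by first tossing an independent coin. With probability $p$ draw the variable from $\vartheta$, and otherwise from the remaining part of its distribution. Let $J$ be the set of variables drawn from $\vartheta$. Given $J$ and the variables outside $J$, those in $J$ have density $\vartheta_J$. As a function of them, any $\Phi$ of the form (5.1) keeps that form.

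The norm $\|b(y)\|_{L_\infty(D)}$ is almost surely finite. In case (L) this follows from Step 1 of the proof of Theorem 4.2. Choose $R$, independently of $N$ and $k$, such that this norm exceeds $R$ with probability at most $p^2/2$. The variables in $J$ change $b$ by at most $1$. Hence the event
$$\mathcal E:=\Big\{\Big\|\sum_{I\notin J}y_I\psi_I\Big\|_{L_\infty(D)}\le R+1\Big\}$$
has probability at least $1-p^2/2$. It is determined by the conditioning data. On $\mathcal E$ we have $\varphi''(b)\ge c>0$ throughout the support of $\vartheta_J$. In case (A) this always holds, because $|b|\le1/2$.

**Step 3.** We bound the error. Call a fine interval $I\subset[1/2,1)$ *good* if $I,\hat I\in J$, and let $Z$ be the number of good intervals. Each of the $m/2$ candidates is good with probability at least $p^2$. Therefore
$$\mathbb E(Z\mathbf 1_{\mathcal E})\ge mp^2/4\ge2N.$$

For each good $I$, take column $\hat I$ of the conditional mean Hessian $\mathsf H_{l(I)}$. Different intervals give different pairs $(l(I),\hat I)$. Let $Y$ be the matrix formed by these columns. By (5.3), its rows indexed by the good intervals form a diagonal $Z\times Z$ matrix. On $\mathcal E$, the diagonal entries are at least
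$$\alpha:=c\sqrt k\,\tau_i\tau_{i'}/m.$$
If $\Pi$ has rank at most $N$, the Eckart–Young theorem applied to these rows gives $\|Y-\Pi Y\|_{\rm HS}^2\ge\alpha^2(Z-N)$. Lemma 5.1 and averaging now yield
$$\|v-\Phi\|_{L_2(\mu;X)}^2\ge c\,\alpha^2\,\mathbb E\big((Z-N)\mathbf 1_{\mathcal E}\big)\ge c\,\alpha^2N.$$
Since $m\asymp N$, it follows from (5.2) that
$$\alpha\sqrt N\ge c\,(\log N)^{-4-4/q}\,N^{-1/q}(N/k)^{-1/q}(k/N)^{1/2}.$$
This is the asserted bound. ∎

**Remark 5.3.** Weighted summability alone does not imply (1.2). Take the Gaussian measure, the radii (5.2), and the weights $\sigma_s$ of [7, Lemma 3.8]. These satisfy $\sigma_{e^i+e^j}^2=(1+\rho_i^2)(1+\rho_j^2)$ for $i\ne j$. With $m$ as above, the scalar function
$$v(y)=m^{-1/2}(1+\rho_{2m}^2)^{-1}\sum_{j\le m}y_jy_{m+j}$$
has Hermite coefficients of weighted $\ell_2$-norm at most $1$. Condition as in Step 2. On average $mp^2\ge2N$ pairs $\{j,m+j\}$ lie in $J$, and each contributes two singular values $m^{-1/2}(1+\rho_{2m}^2)^{-1}$ to the Hessian. Lemma 5.1 gives
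$$E_N^*(v)\ge c\rho_{2m}^{-2}\ge cN^{-2/q}(\log N)^{-4/q}.$$
So the exponent on the unit ball of this weighted space is at most $2/q$, whereas linear functionals of solutions admit every exponent below $2/q+1/2$.
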